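# When Is the Baseline Policy Needed for Safe Policy Improvement?

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement methods usually take as input the baseline policy that collected the data. We determine when this input can be dropped if the baseline is only known to lie in a class $\Pi$. Every hypothesis about the environment that can be tested from $n$ trajectories with the baseline can be tested from $O(n\mathcal J^2)$ trajectories without it, where $\mathcal J$ is an entropy integral of $\Pi$. No model of the rewards, dynamics or values is needed. For a fixed horizon the overhead is constant for sufficiently smooth baselines and polylogarithmic for norm-bounded neural networks, although such baselines cannot be estimated accurately enough to be substituted for the true one. We prove a converse for every class with bounded log-probabilities: the overhead is polylogarithmic if and only if the fat-shattering dimension at scale $\tau$ is $\tilde O(\tau^{-2})$. Safety certificates, and the improvement algorithms built on them, therefore transfer to unknown baselines. Arbitrary policy-valued algorithms do not, and we give a counterexample to a published reduction for them.

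## 1 Introduction

In batch Reinforcement Learning (RL), a policy is trained on trajectories that another policy, the *baseline*, has already collected. A bad policy may reach many users before anyone notices, so one wants evidence from the batch that the new policy is no worse than the old one.

Thomas et al. [20] obtain this evidence from a statistical test based on importance sampling. Petrik et al. [14] minimize the regret to the baseline over a set of plausible models. Laroche et al. [12] introduce SPIBB, which copies the baseline wherever data is scarce, and Nadjahi et al. [13] soften its constraint. All these methods, and recent ones such as [7], read the baseline's action probabilities.

Those probabilities are missing when the decisions were made by people. Simão, Laroche and Tachet des Combes [19] therefore asked whether access to the baseline is required. For finite Markov Decision Processes (MDPs) they proposed a black-box answer: give any safe algorithm the maximum likelihood estimate of the baseline. For continuous states they tried neural and pseudo-count estimates, without a guarantee.

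Other answers concern particular tasks. Cheng et al. [5] replace the baseline by a class of value functions. Importance sampling with an estimated baseline is studied in [9, 10]. For the average outcome in one-step problems, Robins and Ritov [16] showed that the probabilities can be indispensable, Robins et al. [17, 18] found the smoothness threshold for root-$N$ estimation, and [4, 21] treat high-dimensional models. Each of these results is tied to one estimand or one algorithm.

The generic argument that we know of is substitution. Behavioural cloning controls the Hellinger distance between trajectory laws [6], and an algorithm reading $n$ trajectories cannot notice a squared distance well below $1/n$. For nonparametric classes, this accuracy costs polynomially more than $n$ trajectories. *We ask how many trajectories replace the baseline, simultaneously for all statistical questions about the environment.* We obtain three results.

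1. A factor $\mathcal J^2$ suffices for every testing problem (Theorem 1). This gives safe policy improvement from any certification method (Corollary 1).
2. A factor $\mathcal J$ is necessary, up to logarithms, for every class with bounded log-probabilities (Theorem 2). This characterizes the classes for which the baseline is dispensable (Corollary 2). For some classes $\mathcal J^2$ is necessary (Proposition 2).
3. The restriction to tests cannot be removed. The reduction of [19] fails as stated (Proposition 1), and finding a better policy can cost quadratically more data even when $\mathcal J=O(1)$ (Proposition 3).

The results concern sample size. The tests come from a minimax theorem, and we do not claim that they can be computed efficiently.

## 2 Background

### 2.1 Preliminaries

An episode has at most $H$ decisions from a finite action set $\mathcal A$. The state space is arbitrary, and policies and environments may depend on the history. We assume that all environments have densities with respect to a common $\sigma$-finite measure, which is automatic when states and rewards are countable.

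The density of a trajectory $z$ under policy $\pi$ in environment $M$ factorizes as $\pi(z)M(z)$. Here $\pi(z)=\prod_t\pi(a_t|h_t)$, where $h_t$ is the history before action $a_t$, and $M(z)$ collects the initial, transition and reward densities. Thus

$$\int \pi M=1\quad\text{for every policy }\pi\text{ and every environment }M.\tag{1}$$

Averaging the functions $\pi(z)$, or the functions $M(z)$, preserves (1), so we also call such averages policies and environments. Returns lie in $[-V_{\max},V_{\max}]$, and $\rho(\pi,M)$ is the expected return.

For possibly random densities, put $\mathsf h(p,q)^2=\mathbb E\int(\sqrt p-\sqrt q)^2$. This is a metric. By convexity, it does not increase when the same conditional expectation is applied to both arguments. For fixed densities, $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. The symbols $C$, $c$ and $\lesssim$ involve only universal constants unless stated otherwise.

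### 2.2 Safe policy improvement with an estimated baseline

An algorithm is $(\zeta,\delta)$-safe if, with probability at least $1-\delta$, its output $\pi$ satisfies $\rho(\pi,M)\ge\rho(\pi_b,M)-\zeta$, where $\pi_b$ is the baseline. The main theorem of [19] states that any such algorithm, run on $N$ trajectories with the maximum likelihood baseline, is $(\zeta+O(N^{-1/2}),\,\delta+2\delta')$-safe. The constant depends on $\delta'$ and on the size and scale of the MDP. The proof treats the estimate as if it had generated the data, which is not valid for every algorithm.

**Proposition 1.** *Some algorithm is $(0,O(N^{-1/2}))$-safe given the true baseline, but loses $1/2$ with probability tending to one given the maximum likelihood baseline.*

*Proof.* Let $q$ be the probability that the input policy gives to action 1 in the initial state. If $q\in[1/4,3/4]$ and exactly $qN$ trajectories start with action 1, return the policy that always plays action 2. Otherwise return the input policy. With the true baseline, the first case is a binomial point event of probability $O(N^{-1/2})$.

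Now take one decision, rewards 1 and 0 for actions 1 and 2, and a uniform baseline. With the estimated baseline, the first case has probability tending to one. ∎

This example does not show that SPIBB itself is unsafe with an estimated baseline. It shows that a general reduction needs another argument.

### 2.3 Testing with and without the baseline

A *problem* is a pair $\mathcal H_0,\mathcal H_1$ of sets of instances $(\pi_b,M)$ with $\pi_b\in\Pi$. For example, $\mathcal H_0$ may say that a candidate policy has value below a threshold. Any structural assumption may be built into the two sets.

Call $\pi'\in\Pi$ an *$n$-neighbour* of $\pi_b$ in $M$ if the set $\{z:\pi'(z)>2\pi_b(z)\text{ or }\pi_b(z)>2\pi'(z)\}$ has probability at most $1/n$ under both $\pi_bM$ and $\pi'M$.

- The problem is *$N$-solvable without the baseline* if some randomized test, given $N$ i.i.d. trajectories of $\pi_b$, outputs $y$ with probability at least $2/3$ on every instance of $\mathcal H_y$.
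- It is *$n$-solvable with the baseline* if some randomized test, given $\pi'$ and $n$ i.i.d. trajectories of $\pi'$ in $M$, outputs $y$ with probability at least $2/3$ whenever $(\pi_b,M)\in\mathcal H_y$ and $\pi'$ is an $n$-neighbour of $\pi_b$.

For hypotheses about the environment alone, $\mathcal H_y=\Pi\times\mathcal M_y$, the second definition just says that the test works for each baseline in $\Pi$. Neighbours allow joint conditions, such as coverage, while preventing the test from reading the answer off the digits of $\pi_b$.

To measure the size of $\Pi$, define, with $0/0=1$,

$$\Delta_z(\pi,\pi')=\sum_t\max_a\left|\log\frac{\pi(a|h_t)}{\pi'(a|h_t)}\right|\in[0,\infty].$$

Let $K(\sigma)$ be the supremum, over $z_1,\dots,z_N$, of the size of a subset of $\Pi$ whose pairwise distances in $\max_i\Delta_{z_i}$ exceed $\sigma$. Put

$$\mathcal E(\sigma)=\min\{1+\log K(\sigma),\,N\},\qquad \mathcal J_N=\int_0^1\sqrt{\mathcal E(\sigma)}\,d\sigma .$$

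The quantity $\mathcal J_N$ is at least 1 and is nondecreasing in $N$.

## 3 Removing the Baseline

We need three auxiliary lemmas. The first is the Pythagorean inequality of Bar-Yossef et al. [3] for communication protocols. It says that a change of policy cannot hide a change of environment.

**Lemma 1.** *For policies $\pi,\pi'$ and environments $M,M'$, both*

$$\tfrac12\int(\pi+\pi')\big(\sqrt M-\sqrt{M'}\big)^2\quad\text{and}\quad\tfrac12\int(M+M')\big(\sqrt\pi-\sqrt{\pi'}\big)^2$$

*are at most $\mathsf h(\pi M,\pi'M')^2$.*

*Proof.* By (1), the first expression equals $2-\int(\pi+\pi')\sqrt{MM'}$. This is at most $2-2\int\sqrt{\pi\pi'MM'}$. The second is symmetric. ∎

**Lemma 2.** $\mathsf h(\pi M,\pi'M)^2\le4\,\mathbb E_{z\sim\pi M}\min\{1,\Delta_z(\pi,\pi')^2\}$.

*Proof.* Where $\Delta_z\le1$, we have $(\sqrt\pi-\sqrt{\pi'})^2\le\pi\Delta_z^2$. Split the event $\{\Delta_z>1\}$ according to the first history at which the running sum exceeds 1. The actions leading to that history have likelihood ratio at most $e$. So the event is at most $e$ times more probable under $\pi'M$ than under $\pi M$, and it contributes at most $1+e$ times its probability under $\pi M$. ∎

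**Lemma 3.** *Let $\Pi_0\subseteq\Pi$ be finite, and let $z_1,\dots,z_m$ be i.i.d. from a law $P$, with $2m\le N$. Let $\beta$ be the largest value of $P\{\Delta_z(\pi,\pi')>2\sigma\}$ over $\pi,\pi'\in\Pi_0$ with $\max_i\Delta_{z_i}(\pi,\pi')\le\sigma$. Then $\mathbb E\beta\lesssim\mathcal E(\sigma/4)/m$.*

*Proof.* We use the classical double sample. If $\beta>u\ge8/m$, then with probability at least $1/2$ the maximizing pair has $\Delta_z>2\sigma$ on at least $mu/2$ of $m$ new trajectories. Replace both policies by their nearest members of a $\sigma/4$-cover for the unordered set of $2m$ trajectories. The new pair has $\Delta_z>3\sigma/2$ on none of the old trajectories and on at least $mu/2$ new ones.

Under random swaps between the two samples, a fixed pair does this with probability at most $2^{-mu/2}$. Hence $\mathbb P(\beta>u)\le2K(\sigma/4)^2\,2^{-mu/2}$. Integrate over $u$, and use $\beta\le1$. ∎

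### 3.1 Reduction and analysis

**Theorem 1 (Testing without the baseline).** *There is a universal constant $C$ such that, for every class $\Pi$, every problem that is $n$-solvable with the baseline is $N$-solvable without it whenever*

$$N\ge C\,n\,\mathcal J_N^2 .$$

The proof does not try to estimate the baseline accurately. Under any prior, a $k$-bit description of the baseline changes the prediction of the next trajectory by only about $\sqrt{k/N}$. If these bits describe details of size $\sigma$, they can be confused with a property of the environment only to the extent $\sigma\sqrt{k/N}$. Summing over scales gives $\mathcal J_N/\sqrt N$. Conditioning on a random number of samples is a familiar use of the chain rule [15, 22], and mutual information was chained over scales, for another purpose, in [2].

*Proof.* We use the minimax theorem of Kraft and Le Cam [11]: for two dominated families, the smallest worst-case sum of the two error probabilities is one minus the total variation distance between their convex hulls.

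So let $Y$ be a fair bit, and draw $(\pi_b,M)$ from an arbitrary finitely supported prior on $\mathcal H_Y$. It suffices to predict $Y$ from $N$ trajectories with error probability at most $0.04$, by a rule that may depend on the prior.

Let $\Pi_0$ be the finite set of possible baselines. Put

$$m=\lfloor N/3\rfloor,\qquad\varepsilon=\mathcal J_N/\sqrt N,\qquad\sigma_j=2^{-j}/300,\qquad\lambda=e^{6\sigma_0},$$

and fix $L$ with $\sigma_L\le N^{-1/2}$. Note that $\lambda^3\le3/2$. Since $\mathcal E$ is nonincreasing,

$$\sum_{j\ge0}\sigma_j\sqrt{\mathcal E(\sigma_j/4)}\le8\mathcal J_N.\tag{2}$$

**Step 1: a chain of approximations.** Call the first $m$ trajectories the *pilot*. For each $j\le L$, choose a maximal $\sigma_j$-separated subset of $\Pi_0$ for the pilot distance $\max_i\Delta_{z_i}$. Let $\pi_j$ be its member nearest to $\pi_b$, and put $Q_j=(Y,\pi_0,\dots,\pi_j)$.

Define history-dependent policies recursively, starting from $\tilde\pi_0=\pi_0$. The policy $\tilde\pi_j$ follows $\pi_j$ as long as the running sum defining $\Delta_z(\pi_j,\tilde\pi_{j-1})$, including the current term, is at most $6\sigma_j$. Afterwards it follows $\tilde\pi_{j-1}$. Then $\tilde\pi_j$ is determined by $Q_j$, and $\Delta_z(\tilde\pi_j,\tilde\pi_{j-1})\le6\sigma_j$ for every $z$. Consequently, on every trajectory,

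$$\pi_0/\lambda\le\tilde\pi_j\le\lambda\pi_0,\qquad|\tilde\pi_j-\tilde\pi_{j-1}|\le8\sigma_j\pi_0.\tag{3}$$

Suppose that $\Delta_z(\pi_b,\pi_k)\le2\sigma_k$ for all $k\le j$. Then $\Delta_z(\pi_k,\pi_{k-1})\le6\sigma_k$, so by induction $\tilde\pi_j$ agrees with $\pi_j$ along $z$. It follows that $\Delta_z(\pi_b,\tilde\pi_L)\le8\sigma_j$. Split according to the first level at which the supposition fails. Lemmas 2 and 3 and inequality (2) give

$$\eta^2:=\mathsf h(\pi_bM,\tilde\pi_LM)^2\lesssim\sigma_L^2+\sum_{j=0}^L\sigma_j^2\,\frac{\mathcal E(\sigma_j/4)}{m}\lesssim\varepsilon^2.\tag{4}$$

The term $j=0$ has this form because $\sigma_0$ is a universal constant.

**Step 2: the posterior separates policy from environment.** Let $S$ be any side information that contains the pilot. Given $(Y,\pi_b,M,S)$, draw new trajectories $z_1,\dots,z_m$ i.i.d. from $\pi_bM$. Draw $T$ independently and uniformly from $\{0,\dots,m-1\}$, and put $W=(S,T,z_1,\dots,z_T)$. Write $\mathbb E_j$ for expectation given $(W,Q_j)$, and define pointwise in $z$

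$$P_j=\mathbb E_j[\pi_bM],\qquad M_j=\mathbb E_j[M],\qquad\bar\pi_j=\mathbb E_j[\tilde\pi_L],\qquad\bar P=\mathbb E[\pi_bM\mid W].$$

By (3), $\pi_0/\lambda\le\bar\pi_j\le\lambda\pi_0$. Draw a copy $Q_0'$ from the law of $Q_0$ given $W$, independently of everything else given $W$. Mark with a prime the objects evaluated at $(W,Q_0')$. We claim that

$$\mathsf h(\bar\pi_0M_0,\ \bar\pi_0'M_0')\lesssim\varepsilon.\tag{5}$$

To prove this, set

$$i_j=\mathsf h(P_j,\bar P),\qquad e_j=\mathsf h(P_j,\bar\pi_jM_j),\qquad u_j=\mathsf h(\pi_0M_j,\pi_0M_0),\qquad U=\sum_{j=1}^L\sigma_ju_j .$$

*Bound on $i_j$.* The densities $P_j$ and $\bar P$ are the laws of $z_{T+1}$ given $(W,Q_j)$ and given $W$. By the chain rule for mutual information,

$$i_j^2\le I(Q_j;z_{T+1}\mid W)=\frac{I(Q_j;z_1,\dots,z_m\mid S)}{m}\le\frac{\log2+\sum_{k\le j}\log K(\sigma_k)}{m}.$$

Also $i_j^2\le2$. Hence $i_j\lesssim N^{-1/2}\sum_{k\le j}\sqrt{\mathcal E(\sigma_k)}$, and (2) gives

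$$\sum_{j=0}^L\sigma_ji_j\lesssim\varepsilon.\tag{6}$$

*Bound on $e_j$.* Telescoping $\tilde\pi_L$ and using the tower property,

$$\mathbb E_j[\tilde\pi_LM]-\bar\pi_jM_j=\sum_{k>j}\mathbb E_j\big[(\tilde\pi_k-\tilde\pi_{k-1})(M_k-M_j)\big].$$

We have $\mathbb E_j(\sqrt{M_k}+\sqrt{M_j})^2\le4M_j$. By (3) and Cauchy–Schwarz, the $k$-th term is therefore at most

$$16\,\sigma_k\,\pi_0\sqrt{M_j}\,\Big(\mathbb E_j\big(\sqrt{M_k}-\sqrt{M_j}\big)^2\Big)^{1/2}$$

in absolute value. Now use $|\sqrt p-\sqrt q|\le|p-q|/\sqrt q$ with $p=\mathbb E_j[\tilde\pi_LM]$ and $q=\bar\pi_jM_j\ge\pi_0M_j/\lambda$. Where $q=0$, also $p=0$. Since $\mathsf h(P_j,p)\le\eta$, Minkowski's inequality gives

$$e_j\le\eta+18\sum_{k>j}\sigma_k(u_k+u_j)\le\eta+36U.\tag{7}$$

The last step uses $\sum_{k>j}\sigma_k\le\sigma_j$ and $u_0=0$.

*Bound on $u_j$.* Convexity gives $i_0\le i_j$. By Lemma 1 and the triangle inequality through $P_j$, $\bar P$ and $P_0$,

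$$u_j\le\sqrt\lambda\;\mathsf h(\bar\pi_jM_j,\bar\pi_0M_0)\le2(e_j+e_0+2i_j).$$

Multiply by $\sigma_j$, sum over $j\ge1$, and insert (7):

$$U\le4\sigma_0(\eta+36U)+4\sum_j\sigma_ji_j .$$

Since $144\sigma_0<1/2$ and $U$ is finite, (4) and (6) yield $U\lesssim\varepsilon$. Thus $\mathsf h(\bar\pi_0M_0,\bar P)\le e_0+i_0\lesssim\varepsilon$. The same holds for the primed objects, which proves (5).

**Step 3: choosing a known logging policy.** Apply Step 2 with $S$ equal to the pilot, and call the resulting information $W^*$. Put $\pi^\circ=\pi_0'$. This member of $\Pi$ is a randomized function of $W^*$.

The conditional mean of $M$ given $(W^*,Q_0,Q_0')$ is $M_0$. Hence (4), (5) and the second part of Lemma 1 show that

$$\xi=2\big|\sqrt{\bar\pi_0}-\sqrt{\bar\pi_0'}\big|+2\big|\sqrt{\tilde\pi_L}-\sqrt{\pi_b}\big|\quad\text{satisfies}\quad\mathbb E\int\xi^2M\lesssim\varepsilon^2 .$$

By (3) and $\lambda^3\le3/2$,

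$$\sqrt{\pi^\circ}\le\sqrt{1.5\,\pi_0}+\xi,\qquad\sqrt{\pi^\circ}\le\sqrt{1.5\,\pi_b}+\xi,\qquad\sqrt{\pi_b}\le\sqrt{1.5\,\pi^\circ}+\xi .$$

The last two inequalities give $\pi^\circ+\pi_b\lesssim\xi^2$ wherever one of these policies exceeds twice the other. By Markov's inequality,

$$\mathbb P(\pi^\circ\text{ is not an }n\text{-neighbour of }\pi_b\text{ in }M)\lesssim n\varepsilon^2.\tag{8}$$

Put $w=(\sqrt{\pi^\circ}-\sqrt{1.5\,\pi_0})_+$, which is at most $\xi$ by the first inequality. Then

$$\pi^\circ\le3\pi_0+2w^2,\qquad\mathbb E\int w^2M\lesssim\varepsilon^2.\tag{9}$$

**Step 4: trajectories of the known policy add little information.** For the analysis only, draw $g_1,g_2,\dots$ i.i.d. from $\pi^\circ M$. Apply Step 2 again, now with $S=(W^*,\pi^\circ,g_1,\dots,g_s)$. Use the same new $T,z_1,\dots,z_m$ for every $s$, and call the resulting information $W_s$. From here on, $M_0$, $\bar\pi_0$ and the primes refer to $W_s$.

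Put $v_s=\mathbb E\operatorname{Var}(Y\mid W_s)$. The difference $v_s-v_{s+1}$ is the mean squared change in the posterior probability of $Y=1$ caused by $g_{s+1}$. It is at most the expected squared Hellinger distance between the two successive posteriors of $Q_0$. The law of $g_{s+1}$ given $(W_s,Q_0)$ is $\pi^\circ M_0$. Bayes' rule and convexity therefore give

$$v_s-v_{s+1}\le\mathsf h\big(\pi^\circ M_0,\ \pi^\circ\,\mathbb E[M\mid W_s]\big)^2\le\mathbb E\int\pi^\circ\big(\sqrt{M_0}-\sqrt{M_0'}\big)^2 .$$

By symmetry, the last expression is twice its part over $\{M_0>M_0'\}$. On that set the squared difference is at most $M_0$. By (9),

$$v_s-v_{s+1}\le6\,\mathbb E\int\pi_0\big(\sqrt{M_0}-\sqrt{M_0'}\big)^2+4\,\mathbb E\int w^2M_0\lesssim\varepsilon^2 .$$

For the first term we used Lemma 1 and (5). In the second, $w$ is determined by $(W_s,Q_0)$, so $M_0$ can be replaced by $M$.

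Run the known-baseline test with input $\pi^\circ$ on a constant number of blocks of $n$ trajectories $g_i$, and take a majority vote. With $s=O(n)$ trajectories, the vote errs with probability at most $0.01$ whenever $\pi^\circ$ is an $n$-neighbour. By (8), $v_s\le0.01+O(n\varepsilon^2)$. Adding the $s$ decrements gives

$$v_0\le0.01+O(n\varepsilon^2)\le0.02$$

when $C$ is large enough. The Bayes rule based on $W_0$ errs with probability at most $2v_0\le0.04$. Finally, $W_0$ is a randomized function of at most $3m\le N$ trajectories of $\pi_b$. ∎

### 3.2 Safe policy improvement

Let $\mathcal C$ be a finite set of candidate policies. They may have been trained on separate data, for instance by SPIBB with a cloned baseline. Let $\mathcal I$ be any set of instances.

An *$n$-sample certifier* receives a candidate $\pi$, a logging policy $\pi'$, and $n$ trajectories of $\pi'$. Whenever $(\pi_b,M)\in\mathcal I$ and $\pi'$ is an $n$-neighbour of $\pi_b$, it returns a number in $[\rho(\pi,M)-\zeta_\pi,\ \rho(\pi,M)]$ with probability at least $2/3$. The width $\zeta_\pi\in[0,\infty]$ may depend on the instance. As in [20], an improvement algorithm may leave the baseline in service, which does not require knowing it.

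**Corollary 1.** *Suppose that an $n$-sample certifier exists, $\delta\le1/2$, and $N\ge Cn\mathcal J_N^2\log(2N|\mathcal C|/\delta)$. Then some algorithm, given only $N$ trajectories, keeps the baseline or selects a candidate so that, on every instance of $\mathcal I$, the deployed policy $\pi_{\rm out}$ satisfies with probability at least $1-\delta$*

$$\rho(\pi_{\rm out},M)\ge\max\Big\{\rho(\pi_b,M),\ \max_{\pi\in\mathcal C}\big[\rho(\pi,M)-\zeta_\pi\big]-CV_{\max}\sqrt{\tfrac{\log(1/\delta)}{N}}\Big\}.$$

*Proof.* Take a candidate $\pi$ and a point $t$ in a grid of $[-V_{\max},V_{\max}]$ with mesh $V_{\max}/N$. Within $\mathcal I$, test $\rho(\pi,M)<t$ against $\rho(\pi,M)-\zeta_\pi\ge t$. Comparing the certifier's output with $t$ solves this problem with the baseline. By Theorem 1 and majority votes over disjoint blocks, all these problems are solved without the baseline, simultaneously, with probability at least $1-\delta/2$.

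Let $\ell_\pi$ be the largest $t$ for which the second hypothesis is chosen, or $-V_{\max}$ if there is none. Then

$$\rho(\pi,M)-\zeta_\pi-V_{\max}/N\le\ell_\pi\le\rho(\pi,M).$$

The observed returns give a Hoeffding interval for $\rho(\pi_b,M)$ at level $1-\delta/2$. Deploy the candidate with the largest $\ell_\pi$ if that number lies above the interval. Otherwise keep the baseline. ∎

### 3.3 Theorem 1 discussion

*Smooth baselines.* Suppose that the logits lie in a Hölder ball of order $s$ on $[0,1]^p$. The classical entropy bound gives $\log K(\sigma)=O((H/\sigma)^{p/s})$, with a constant depending on the ball and on $|\mathcal A|$. For $s>p/2$, it follows that $N=O(H^{p/s}n)$ suffices. Substitution needs $N$ of order $n^{1+p/(2s)}$ already when $H=1$. The threshold $s=p/2$ is the one found for the average outcome in [17, 18], in the limit of rough outcomes. Here it is sufficient for all testing problems and all horizons.

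*Neural baselines.* Suppose that the logits come from a bounded class whose Rademacher complexity on any $m$ points is at most $B/\sqrt m$. Examples are kernel balls and norm-bounded networks [8]. The fat-shattering dimension at scale $\tau$ is then at most $B^2/\tau^2$. Alon et al. [1] bound the logarithm of the $\ell_\infty$ packing number at scale $\tau\le1$, on $m$ points and for a range of length $R\ge1$, by

$$C\,(1+\mathrm{fat}(c\tau))\log^2(CmR/\tau).\tag{10}$$

Apply this with $m=NH|\mathcal A|$ and $\tau=\sigma/(2H)$. The result is $N=\tilde O((1+B^2H^2)\,n)$, whatever the number of parameters.

*Importance sampling.* Suppose that a candidate satisfies $\pi(z)\le\Lambda\pi_b(z)$, with $\Lambda\le n$. Shift the returns to be nonnegative and clip the importance weights at $2\Lambda$. Under an $n$-neighbour, the clipping bias is $O(V_{\max}\Lambda/n)$. Chebyshev's inequality then gives a certifier with $\zeta_\pi=O(V_{\max}\sqrt{\Lambda/n})$. For both families above, Corollary 1 yields improvement at rate $\tilde O(N^{-1/2})$ with no safety slack, using neither the baseline nor a value model.

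## 4 Lower Bounds

We first treat an arbitrary class and then a specific sparse one. In the constructions an episode may be *empty*, meaning that it starts in a terminal state.

### 4.1 Arbitrary classes

In this subsection, $\Pi$ consists of stationary Markov policies with $\pi(a|x)\ge1/\kappa$. Constants may depend on $H$ and $\kappa$.

**Theorem 2 (Converse for every class).** *Let $N$ be large enough and $\mathcal J_N\ge\log^3N$. Some problem about the value of the uniform policy is $n$-solvable with the baseline for an $n\le N\log^3N/\mathcal J_N$, but is not $N$-solvable without it.*

The proof finds a cube inside $\Pi$ by the counting method of [1]. It then correlates rewards with the baseline, in the manner of [18].

*Proof.* **Finding a cube.** Scales below $N^{-1/2}$ contribute at most 1 to $\mathcal J_N$. So some $\sigma\in[N^{-1/2},1]$ has $\sigma\sqrt{\mathcal E(\sigma)}\gtrsim\mathcal J_N/\log N$. There are then at most $NH$ states and at least $e^{\mathcal E(\sigma)-1}$ policies such that any two differ by more than $\sigma/H$ in a log-probability at one of those states.

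Round each action distribution to one of $k$ fixed distributions, changing its log-probabilities by at most $N^{-2}$, with $\log k\lesssim\log N$. Call two distributions *far* if some log-probability differs by at least $\sigma/(2H)$. Any two rounded policies are far at some state. A *cube* of a family of rounded policies is a set of states, with a far pair at each, such that the family realizes every combination of choices.

Put $b=3NHk^2$. We show by induction that a subfamily of size at least $b^\ell$ has at least $2^\ell$ cubes. The empty cube settles $\ell=0$. For $\ell\ge1$, pair up the members. By pigeonhole, there are a state $x$ and a far pair of distributions such that each of the two is used at $x$ by at least $b^{\ell-1}$ members. Cubes of these two subfamilies do not involve $x$. Each is a cube of the whole family, and a cube common to both gives one more by adding $x$. So the two counts add.

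There are at most $b^D$ cubes on at most $D$ states. Hence some cube has $\gtrsim\mathcal E(\sigma)/\log^2N$ states. Write its pair at $x$ as $\mu_x(a)(1\pm d_x(a))$, where $\mu_x$ is the average of the two distributions. Then $\sigma\lesssim\max_a|d_x(a)|\le1$.

Keep the most common dyadic range of this maximum, and at most $N$ states. We obtain $D\le N$ states with $\tau\le\max_a|d_x(a)|\le2\tau$ and

$$\tau\sqrt D\gtrsim\mathcal J_N/\log^{5/2}N.\tag{11}$$

In particular, $\tau\sqrt D\ge1$ for large $N$.

**The problem.** Let $\psi_x$ equal $1$ at one maximizer of $d_x$, $-1$ at one minimizer, and $0$ elsewhere. Since $d_x$ has mean zero under $\mu_x$, we have $\sum_a\psi_x(a)=0$ and $\sum_a\psi_x(a)d_x(a)\ge\tau$. Put $p=c_0\sqrt D/(\tau N)$ for a small constant $c_0$, and note that $p\le c_0$.

For $y\in\{0,1\}$ and $g\in\{\pm1\}^D$, define $M_{y,g}$ as follows. With probability $1-p$ the episode is empty. Otherwise it starts at a uniform state of the cube and ends after one action, with a reward $r\in\{\pm1\}$ of mean

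$$\tfrac14\,\psi_x(a)\big(g_x-y\,d_x(a)\big).$$

Let $\mathcal H_y=\Pi\times\{M_{y,g}\}_g$. The uniform policy has value $0$ under $\mathcal H_0$ and at most $-p\tau/(4|\mathcal A|)$ under $\mathcal H_1$. With the baseline, its importance sampling estimate has variance $O(p)$ per trajectory. So the problem is $n$-solvable with

$$n\lesssim\frac1{p\tau^2}=\frac{N}{c_0\,\tau\sqrt D}.$$

By (11), this is at most $N\log^3N/\mathcal J_N$ for large $N$.

**Indistinguishability.** Draw $f\in\{\pm1\}^D$ uniformly, and take a baseline whose rounding is $\mu_x(1+f_xd_x)$ on the cube. Replacing it by its rounding changes the law of the data by $O(1/N)$ in total variation. For $y=0$, draw $g$ uniformly and independently of $f$. For $y=1$, put $g=f$.

Give the learner a Poisson number of trajectories with mean $2N$, which is at least $N$ with probability tending to one. The data at different states are then independent. Each state receives a Poisson number $V$ of visits, with mean $\nu=2c_0/(\tau\sqrt D)$.

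If $V=1$, the pair $(a,r)$ has law $\mu_x(a)/2$ under both hypotheses. For $y=1$, this follows from

$$\mathbb E_f\big[(1+f_xd_x)(f_x-d_x)\big]=0 .$$

If $V\ge2$, both laws are within squared Hellinger distance $O(V\tau^2)$ of the law obtained by setting $d_x=0$ with $\psi_x$ unchanged. That law does not depend on $y$.

Since $\mathbb E[V\mathbf 1_{V\ge2}]\le\nu^2$, the total squared Hellinger distance is $O(D\tau^2\nu^2)=O(c_0^2)$. For small $c_0$ and large $N$, the two mixtures are at total variation distance below $1/3$, so no test solves the problem. ∎

Call the baseline *dispensable* for $\Pi$ if, for some $k$ and all large $N$, every problem that is $n$-solvable with it for an $n\le N/\log^kN$ is $N$-solvable without it. Let $\mathrm{fat}(\tau)$ be the fat-shattering dimension of the class $\{(x,a)\mapsto\log\pi(a|x):\pi\in\Pi\}$.

**Corollary 2 (Characterization).** *For fixed $H$ and $\kappa$, the baseline is dispensable for $\Pi$ if and only if $\mathrm{fat}(\tau)=O(\tau^{-2}\log^k(1/\tau))$ as $\tau\to0$, for some $k$.*

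*Proof.* By Theorems 1 and 2, the baseline is dispensable exactly when $\mathcal J_N$ is bounded by a power of $\log N$. The growth condition implies this by (10). Conversely, $D\le N$ points shattered with margin $\tau$ give $K(\tau)\ge2^D$. Hence $\tau^2\min\{\mathrm{fat}(\tau),N\}\lesssim\mathcal J_N^2$. Take $N=\lceil\tau^{-3}\rceil$. ∎

### 4.2 A sparse class

Let $H=1$, $x\in\{\pm1\}^D$, $a\in\{\pm1\}$ and $\tau\le1/2$. The class $\Pi_{\tau,D}$ consists of the policies

$$\pi^j(a|x)=\tfrac12(1+\tau ax_j),\qquad j=1,\dots,D.$$

Its diameter in $\Delta_z$ is at most $3\tau$, so $\mathcal J_N^2\lesssim1+\tau^2\log D$. On this class Theorem 1 is tight up to a constant.

**Proposition 2.** *For $D\ge C$ and $n\ge C/\tau^2$, some problem over $\Pi_{\tau,D}$ is $n$-solvable with the baseline and requires $N\ge c\,n\,\tau^2\log D$ without it.*

*Proof.* With probability $1-p$ the episode is empty. Otherwise $x$ is uniform and $r\in\{\pm1\}$. Under $\mathcal H_0$ the mean reward is $0$. Under $\mathcal H_1$ it is $(ax_j-\tau)/4$ for some $j$. The uniform policy has value $0$ or $-p\tau/4$, so importance sampling solves the problem when $p=C/(n\tau^2)$.

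Draw $j$ uniformly, and use it for both the baseline and the reward. Let $L_j$ be the likelihood ratio of one trajectory against the law in which $x$, $a$ and $r$ are independent and uniform on nonempty episodes. Under either hypothesis, $L_j$ depends on $x$ only through $x_j$ and averages to 1 over $x_j$ for each $(a,r)$. Thus $\mathbb EL_jL_k=1$ for $j\ne k$, while $\mathbb EL_j^2\le1+2p$.

Both mixtures therefore have $\chi^2$ divergence at most $e^{2pN}/D$ from the same reference law. They cannot be tested when $N\le(\log D)/(4p)$. ∎

The same class separates certifying a policy from finding one.

**Proposition 3.** *Let $\tau$ be small and $D=\lceil e^{1/\tau^2}\rceil$, so that $\mathcal J_N=O(1)$. After adding one state at which all baselines agree, there is a family of environments with the following properties.*

- *With the baseline, $O(\tau^{-2})$ trajectories yield an improvement of $1/2$ with probability at least $0.9$.*
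- *Without it, for every algorithm using $N=\lfloor\tau^{-4}/2\rfloor$ trajectories, there is an instance on which an improvement of at least $1/4$ has probability at most $0.1$.*

*Proof.* An environment is indexed by $j$ and by a table $\omega(x,a)\in\{1,\dots,100\}$. Put $\ell=\lceil2000/\tau^2\rceil$. With probability $1/2$, the episode starts at a uniform $x$, gives reward 0, and ends in a state that displays $\omega(x,a)$.

Otherwise it starts at the added state. There the agent may pass, which all baselines do. It may also submit a list of $\ell$ triples $(x_i,a_i,\omega_i)$ with distinct $x_i$. The reward is 1 if every $\omega_i=\omega(x_i,a_i)$ and $\sum_ia_ix_{ij}\le\tau\ell/2$. In all other cases it is 0.

Given the logging policy $\pi'$, keep each observed pair with probability $1/(4\pi'(a|x))$. The kept pairs are uniform. So $O(\ell)$ trajectories give a winning list with probability at least $0.9$, by Chebyshev's inequality.

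For the lower bound, draw $j$ and $\omega$ uniformly, and use the baseline $\pi^j$. We may give the learner $N$ trajectories of the first kind. A list containing an unseen pair wins with probability at most $0.01$. Otherwise the learner selects a set $I$ of $\ell$ rows of the matrix $X_{ik}=a_ix_{ik}$. The entries of $X$ are independent signs, with mean $\tau$ in column $j$ and mean 0 elsewhere. Given $X$, the rest of the data carries no information about $j$.

Compare this with the experiment in which $q-1$ further uniformly chosen columns have mean $\tau$, where $q=N^2$. Let $G,G'$ be independent choices of these columns. Given $j$, the $\chi^2$ divergence of the new experiment from the original one is

$$\mathbb E(1+\tau^2)^{N|G\cap G'|}-1\le\exp\!\Big(\frac{q^2e^{N\tau^2}}{D-1}\Big)-1 .$$

Here we bounded the hypergeometric moment generating function by the binomial one. The right side tends to 0 as $\tau\to0$.

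In the new experiment, given $X$ and the set of biased columns, $j$ is uniform in that set. Let $\hat\Sigma$ be the average of $(X_{\cdot k}-\tau\mathbf 1)(X_{\cdot k}-\tau\mathbf 1)^\top$ over those $q$ columns. Its mean is $(1-\tau^2)$ times the identity, and each entry has variance at most $16/q$. Bounding the fluctuation in Frobenius norm gives $\mathbb E\|\hat\Sigma\|\le5$. However $I$ is selected,

$$\mathbb E\Big(\sum_{i\in I}(X_{ij}-\tau)\Big)^2\le\ell\,\mathbb E\|\hat\Sigma\|\le5\ell .$$

Hence $\sum_{i\in I}X_{ij}\le\tau\ell/2$ has probability at most $20/(\tau^2\ell)\le0.01$.

For small $\tau$, the submitted list thus wins with overall probability at most $0.05$ in the original experiment. An improvement of $1/4$ requires a policy whose list wins with probability at least $1/2$. Markov's inequality completes the proof. ∎

In particular, Theorem 1 cannot be obtained by converting the batch into a comparably large dataset with known action probabilities. Such a conversion would also transfer the algorithm in Proposition 3.

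## 5 Conclusion

We have answered the question of [19] for the certification of safe policies. With bounded log-probabilities and a fixed horizon, the baseline can be dropped at polylogarithmic cost exactly when its class has fat-shattering dimension $\tilde O(\tau^{-2})$. This range contains classes for which substituting an estimate costs a polynomial factor. For algorithms that output a policy without a certificate, the corresponding statement is false.

Three questions remain open. For an individual class, our bounds leave the overhead between $\mathcal J_N$ and $\mathcal J_N^2$, up to logarithms. We have not determined the best dependence on the horizon. Finally, we do not know whether the tests of Theorem 1 can be computed efficiently from an optimization oracle for $\Pi$.
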